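# Gaussian Equivalence of Bayes Risks and Optimal Conjugate-Kernel Spikes at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A label-aligned outlier of the conjugate kernel (CK) has been proposed as a proxy for the learnability of nonlinearly separable data. We prove that this proxy is exact when the classes are a generic function of the network's features. The network may have any depth, width and weights, provided its normalized last layer is bounded and has a Jacobian of bounded Frobenius norm and vanishing operator norm. Gaussian readouts of that layer define the classes. For any number of classes and any loss, the Bayes risk, as a function of the labeled fraction, agrees asymptotically in $L^1$ with that of a Gaussian model with the same feature covariance. No relation between sample size, dimension and width is needed. For two classes we compute the optimal semi-supervised and unsupervised errors, and the sharp threshold below which no algorithm beats guessing. Under a regularity condition, the top eigenvector of a partially whitened CK reaches this threshold. For infinite-width networks of lowest degree $k$, the threshold is an explicit multiple of $d^k$.

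## 1 Introduction

The conjugate kernel of a neural network is the Gram matrix of its last hidden layer. Random matrix theory describes its spectrum precisely, including the BBP transition, at which an eigenvalue leaves the bulk and its eigenvector starts to correlate with the labels. Cranston, Wang, Kemp and Mahoney [CWKM26] take such a spike as a proxy for nonlinear learnability. They locate the transition for the XOR Gaussian mixture as the signal strength, activation, weights and sample size vary.

A spectral transition tells us when one algorithm starts to work. This leaves a basic question:

> *When does the emergence of a label-aligned spike mark the limit for every algorithm, trained networks included?*

For XOR it does not. At finite signal strength the CK needs $n\asymp d^2$ samples, while PCA finds the XOR plane from $O(d)$. We show that the gap closes when the signal is generic. Let $\psi(x)$ be the normalized last hidden layer, draw an unknown standard Gaussian readout $\theta$, and sample

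$$
P_\theta(dx,y)\ \propto\ e^{\,y\langle\theta,\psi(x)\rangle}\,\mathcal N(0,I_d)(dx),\qquad y\in\{\pm1\}. \tag{1.1}
$$

This is the maximum-entropy law, relative to Gaussian noise, with a prescribed correlation between labels and features. Linear features give the usual Gaussian mixture. Even features give two classes of mean zero. Features of degree $k\ge3$ give non-Gaussian classes, whose normalizing constants have no closed form.

To compare a spike with the best algorithm, we must know how well the best algorithm does. This raises a second question:

> *Does a Gaussian equivalent of the features predict the best achievable error, and at which sample sizes?*

### 1.1 Our Approach

Gaussian equivalence requires a central limit theorem (CLT) for the features along the directions that a learner explores. Beyond the proportional regime, some directions are far from Gaussian, and the XOR direction is one of them. The difficulty is to show that the learner avoids these directions.

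For the Bayes learner, two facts suffice. Each posterior sample is marginally distributed as the prior, so it points in a typical direction. On Wiener chaos, marginal Gaussian limits force joint Gaussian limits. Together these facts give a joint CLT for posterior samples *whatever data were observed*. This is why the sample size is unrestricted.

### 1.2 Our Contributions

1. **Gaussian equivalence of Bayes risks.** For any number of classes and any loss, the features can be replaced by a Gaussian vector with the same covariance (Theorem 1).
2. **Exact error and sharp threshold.** For (1.1), one scalar equation gives the optimal error at every labeled fraction. Clustering is possible exactly when a spectral quantity $\Theta$ exceeds $1$ (Theorem 2).
3. **An optimal spike.** Under a regularity condition, a filtered CK has a label-aligned top eigenvector throughout $1<\Theta<\infty$ (Theorem 3).

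| Network | Sample size | $\Theta$ | Spike reaches $\Theta=1$? |
|---|---|---|---|
| One hidden layer, width $N$, strength $\ell$ | $n\asymp d\asymp N$ | $\ell^2(n/N+b_\sigma^4\,n/d)$ | Yes |
| Infinite width, any depth, lowest degree $k$ | $n\asymp d^k$ | $\kappa_k^2\,k!\,n/d^k$ | Yes |
| Any network satisfying Assumption 1 | arbitrary | $\int t\,\nu(dt)$ | Under Assumption 2 |

*Table 1. Summary of the thresholds. Sections 3 and 6 define the parameters.*

## 2 Additional Literature Review

**Gaussian equivalence.** In the proportional regime, equivalence is known for empirical risk minimization [GLR+22, HL23, MS22], and Bayesian reductions of wide networks to linear models appear in [CTB23]. At polynomial sample sizes it is known for ridge regression [HLM24]. Wen et al. [WHL+25] treat general losses at quadratic scaling and show that equivalence fails for low-dimensional targets. The use of Wiener-chaos limit theorems in this subject comes from their work.

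**Limits of clustering.** The closest result is due to Lelarge and Miolane [LM19], building on [Mio17]. They compute the semi-supervised Bayes risk of an isotropic Gaussian mixture when $n\asymp d$. Their formula is Theorem 2 with $\nu$ a point mass. For Gaussian matrix models with a nontrivial spectrum, fundamental limits and optimally weighted spectral methods appear in [BR22, ZM24]. Our formulas are of the kind found there. What is new is that they govern nonlinear, non-Gaussian data at every sample size. The prior in (1.1) is a two-class form of the logistic Gaussian process prior [Len88].

**Kernel spectral clustering.** The papers [CB16, LC19, KC23] analyze kernel matrices of mixtures that differ in mean or covariance, and [LPZZ26] proves exact recovery for multi-kernel methods. Near-optimality of kernel methods for isotropic Gaussian mixtures is shown in [VG20].

**Methods.** We use Lindeberg replacement [KM11] and the information argument for decorrelation from [Mon08]. Our eigenvalue bound adapts the barrier method [BSS12], with the regularity shifts of Chafaï and Tikhomirov [CT18].

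## 3 Notations and Preliminaries

All objects, including $d$ and the network, may depend on $n$, and limits are taken as $n\to\infty$. We write $\mathbb E_0$ and $\|\cdot\|_q$ for expectation and $L^q$ norm when $x\sim\mathcal N(0,I_d)$ and $y$ is an independent uniform label. The symbol $\mathbb E$ averages over readouts and data.

**Features.** Let $\psi$ be a map from $\mathbb R^d$ to a separable Hilbert space, in the Gaussian Sobolev space $W^{1,2}$, with $\mathbb E_0\psi=0$. The CK is $(\langle\psi(x_i),\psi(x_j)\rangle)_{i,j\le n}$.

**Assumption 1 (Diffuse features).** For a constant $C_0$,
$$
|\psi(x)|\le C_0,\qquad \mathbb E_0\|\nabla\psi\|_F^2\le C_0,\qquad \mathbb E_0\|\nabla\psi\|_{\rm op}^2\to0 .
$$

Let $T=\mathbb E_0\,\psi\otimes\psi$ have nonzero eigenvalues $\lambda_a$. In its eigenbasis $\psi_a=\sqrt{\lambda_a}\,\varphi_a$, where the $\varphi_a$ are orthonormal and centered. For a standard Gaussian sequence $\theta$, put $f_\theta=\sum_a\theta_a\psi_a$.

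**Data.** Fix a finite label set $\mathcal Y$, an integer $r$, and continuous functions $G_y:\mathbb R^r\to(0,\infty)$ with $|\log G_y(v)|\le C(1+|v|)$. Let $\theta=(\theta_{(1)},\dots,\theta_{(r)})$ consist of independent standard Gaussian sequences. Given $\theta$, the samples $(x_i,y_i)$ are i.i.d. with density
$$
\rho_\theta(x,y)=G_y\big(f_{\theta_{(1)}}(x),\dots,f_{\theta_{(r)}}(x)\big)/Z_\theta,\qquad \mathbb E_0\rho_\theta=1 .
$$
Model (1.1) has $r=1$ and $G_y(v)=e^{yv}$. The choice $G_y(v)=e^{v_y}$ gives a multiclass mixture. If $\sum_yG_y=1$, we get ordinary teacher–student classification.

The learner knows $\psi$ but not $\theta$. It sees $x_1,\dots,x_n$, and sees each label independently with probability $\varepsilon$. Given a loss on $\mathcal Y\times\mathcal Y$, let $R_n(\varepsilon)$ be the least expected loss on a fresh sample.

**Gaussian equivalent.** Replace $x$ by a standard Gaussian sequence $g$, and $\psi(x)$ by $T^{1/2}g$. Call the resulting risk $R_n^{\rm G}(\varepsilon)$. For (1.1), this model is the mixture $g\mid y\sim\mathcal N(yT^{1/2}\theta,I)$.

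**Limiting spectrum.** In Theorems 2 and 3 we suppose that
$$
\nu_n:=\sum_a\lambda_a\,\delta_{n\lambda_a}\longrightarrow\nu\quad\text{weakly on }[0,\infty].
$$
This always holds along a subsequence. With $\xi\sim\mathcal N(0,1)$, set
$$
\ell=\nu([0,\infty]),\qquad \Theta=\int t\,\nu(dt),\qquad S(q)=\int\frac{tq}{1+tq}\,\nu(dt),\qquad M(s)=\mathbb E\tanh(s+\sqrt s\,\xi).
$$
Here $S(0)=0$, and for $q>0$ the integrand equals $1$ at $t=\infty$. We write $\Phi$ for the standard normal distribution function.

## 4 Main Results

### 4.1 Gaussian Equivalence at Every Sample Size

**Theorem 1.** *Under Assumption 1, for every $\mathcal Y$, $(G_y)$ and loss,*
$$
\int_0^1\big|R_n(\varepsilon)-R_n^{\rm G}(\varepsilon)\big|\,d\varepsilon\longrightarrow0 .
$$

Thus depth, width, activation and weights affect the Bayes risk only through the eigenvalues of $T$. The integral allows for jumps of the limiting risk at first-order transitions. The proof is in Appendix C.

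### 4.2 Exact Error for Two Classes

Consider (1.1) with the misclassification loss. Without labels, the classes can be recovered only up to an exchange, so we define
$$
R_n^{\rm cl}=\inf_{\hat y}\ \mathbb E\min_{\pm}P_\theta\big(\pm\hat y(x)\ne y\big).
$$
The infimum runs over all classifiers, possibly randomized, built from $x_1,\dots,x_n$. Write $\mathbf y=(y_1,\dots,y_n)$.

**Theorem 2.** *Under Assumption 1, let $s_\varepsilon$ be the largest solution of*
$$
s=S\big(\varepsilon+(1-\varepsilon)M(s)\big).
$$

**(i) (Semi-supervised error.)** *For every $\varepsilon\in(0,1]$, $R_n(\varepsilon)\to\Phi(-\sqrt{s_\varepsilon})$.*

**(ii) (Clustering error.)** *$R_n^{\rm cl}\to\Phi(-\sqrt{s_0})$. Moreover, every unit vector $v$ computed from $x_1,\dots,x_n$ satisfies $\limsup\frac1n\mathbb E\langle v,\mathbf y\rangle^2\le M(s_0)$.*

**(iii) (Threshold.)** *$s_0>0$ if and only if $\Theta>1$.*

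For $\Theta\le1$, no unsupervised procedure beats guessing, whatever its computational cost. The proof is in Appendix D.

### 4.3 A Spike That Reaches the Threshold

To exclude uninformative outliers, we need a quantitative assumption.

**Assumption 2.** We have $\nu(\{\infty\})=0$, and there is $\beta>0$ such that, for every $q<\infty$ and all large $n$:

- (a) $\big\|\,\|\nabla\psi\|_{\rm op}\big\|_q\le C_q\,n^{-\beta}$;
- (b) for each compact $J\subset(0,\infty)$, every $h\in\operatorname{span}\{\varphi_a:n\lambda_a\in J\}$ satisfies $\|h\|_q\le C_{q,J}\|h\|_2$.

The condition on $\nu$ holds whenever $\Theta<\infty$. Condition (b) is the usual hypercontractivity assumption [MMM22].

**Theorem 3.** *Consider (1.1) under Assumptions 1 and 2. Let $u\ge0$ be continuous, with compact support in $(0,\infty)$, and suppose that*
$$
\int t\,u\,d\nu=1,\qquad \int t\,u^2\,d\nu<1. \tag{4.1}
$$
*Put $c(t)=u(t)/(1+tu(t))$ and $K_{ij}=\langle\psi(x_i),c(nT)\psi(x_j)\rangle$. Then, in probability:*

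**(i) (One outlier.)** *$\lambda_1(K)\to\lambda_\star:=1+\int u\,d\nu$, and $\lambda_2(K)$ stays below $\lambda_\star$ by a positive constant.*

**(ii) (Label alignment.)** *The top unit eigenvector $\hat v$ satisfies*
$$
\frac1n\langle\hat v,\mathbf y\rangle^2\to\frac{1-\int t\,u^2\,d\nu}{1+\int t^2u^2\,d\nu}>0 .
$$

The proof is in Appendix E.

By Cauchy–Schwarz, (4.1) forces $\Theta>1$. Conversely, if $\Theta>1$, choose a continuous cutoff $0\le u_0\le1$ with $\int tu_0\,d\nu>1$. Then $u=u_0/\int tu_0\,d\nu$ satisfies (4.1). Together with Theorem 2, this answers our first question.

**Corollary 4.** *For (1.1) under Assumptions 1 and 2, the following are equivalent:*

1. *Some unsupervised estimator has nonvanishing overlap with the labels.*
2. *$\Theta>1$.*
3. *The top eigenvector of a filtered CK is a label-aligned spike.*

**Remark.** Equality in Cauchy–Schwarz requires $u=1/\Theta$, which corresponds to the filter $(\Theta+nT)^{-1}$. This filter whitens the feature directions of variance above $\Theta/n$ and leaves the others nearly unchanged.

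## 5 Proof Strategy for Main Results

Call a random function of $x$ *admissible* if it has one of two forms:

- $f_{A\theta}$, where $\theta$ is a standard Gaussian sequence and $A$ is a deterministic diagonal operator of bounded norm;
- a conditional expectation of such a function.

Posterior samples and posterior means of $f_\theta$ are admissible for any data.

**Proposition 5 (CLT under arbitrary coupling).** *Under Assumption 1, let $F_1,\dots,F_m$ be admissible, with $m$ fixed and any joint law. Put $Q_{ij}=\mathbb E_0F_iF_j$. For every continuous $\Psi$ with $|\Psi(v)|\le Ce^{C|v|}$,*
$$
\mathbb E_0\Psi(F_1,\dots,F_m)-\int\Psi\,d\mathcal N(0,Q)\longrightarrow0\quad\text{in }L^q\text{ for every }q<\infty.
$$

For Theorem 1, we replace the samples by Gaussian ones, one at a time. Proposition 5 shows that each replacement changes the information by $o(1)$.

For Theorem 2, the proposition identifies the predictive law of a fresh sample as an exponential tilt by the posterior mean. Integration by parts in $\theta$ then determines the norm of that mean. An entropy bound removes the labels.

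For Theorem 3, we show that the tilt shifts the mean of the features and leaves their covariance almost unchanged. A barrier argument bounds the second eigenvalue, and a resolvent computation locates the first.

## 6 Examples: Varying Knobs

**Weights and depth.** Let $\psi$ be the centered version of $N^{-1/2}\sigma(W_L\cdots\sigma(W_1x))$, with $L$ fixed and $\sigma$ bounded and Lipschitz. By the chain rule, Assumption 1 holds if
$$
\|W_1\|_F^2=O(N),\qquad \|W_1\|_{\rm op}^2=o(N),\qquad \|W_l\|_{\rm op}=O(1)\quad(l\ge2).
$$
The weights may be pretrained or convolutional, and an input covariance can be absorbed into $W_1$.

If $\|W_1\|_{\rm op}^2=O(N/d)$, unbounded Lipschitz activations such as ReLU are allowed after projecting $x$ onto the ball of radius $2\sqrt d$. If also $n=O(d)$, then Assumption 2 holds. Indeed, $\psi$ is then $O(n^{-1/2})$-Lipschitz, so $n\lambda_a=O(1)$ and every $h$ in (b) is $O(\|h\|_2)$-Lipschitz.

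**Width and activation.** Take one layer with i.i.d. $\mathcal N(0,1/d)$ weights and $n\asymp d\asymp N$, and multiply $\psi$ by $\sqrt\ell$. Normalize $\mathbb E\sigma(\xi)=0$ and $\mathbb E\sigma(\xi)^2=1$, and let $b_\sigma=\mathbb E\sigma'(\xi)$. The spectrum of $NT/\ell$ converges to the law of $1-b_\sigma^2+b_\sigma^2X$, where $X$ is Marchenko–Pastur with ratio $\lim N/d$ [LLC18, CWKM26]. Its second moment gives
$$
\Theta=\ell^2\lim\big(n/N+b_\sigma^4\,n/d\big).
$$

**Sample size.** On normalized inputs, an infinite-width fully connected network of any depth has a kernel
$$
\sum_{j\ge0}\kappa_j\Big(\frac{\langle x,x'\rangle}{|x||x'|}\Big)^j,\qquad \kappa_j\ge0 .
$$
Suppose that $\kappa':=\sum_jj\kappa_j<\infty$. Then $\nabla\psi^\top\nabla\psi=\kappa'|x|^{-2}(I-xx^\top/|x|^2)$, so Assumption 1 holds. The prior is now rotation invariant, and there are no weights for the learner to know.

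The eigenfunctions are spherical harmonics. Degree $j$ has multiplicity $(1+o(1))d^j/j!$, and its eigenvalues sum to $\kappa_j+o(1)$. If $k!\,n/d^k\to\gamma\in(0,\infty)$, then
$$
S(q)=\sum_{1\le j<k}\kappa_j+\frac{\gamma\kappa_k^2\,q}{1+\gamma\kappa_k\,q}\qquad(q>0).
$$
Theorem 2 therefore gives the whole staircase of optimal errors.

Suppose now that $\kappa_1=\dots=\kappa_{k-1}=0$. Then $\Theta=\gamma\kappa_k^2$, and Assumption 2 follows from hypercontractivity on the sphere [Bec92]. The degree-$k$ harmonic kernel reaches the threshold, with squared overlap
$$
\frac{\gamma\kappa_k^2-1}{\gamma\kappa_k(\kappa_k+1)}.
$$
For $k=2$, these are the population threshold and overlap that [CWKM26, Section 4.4] finds for XOR, with $\kappa_2$ in place of the quadratic signal strength. That transition is thus the information-theoretic threshold for a generic quadratic signal of the same size.

## 7 Conclusion

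For a generic readout of diffuse features, the CK spectrum determines the Bayes risk at every sample size. For two classes and regular features, a label-aligned spike appears as soon as clustering is possible at all.

The results concern bounded signal strength and Gaussian readouts. They do not cover planted low-dimensional signals such as XOR itself. The spike reaches the optimal threshold, but we do not give an efficient algorithm for the optimal error above it.

## A Preliminaries

We use the following published results. Here $g,g'$ are independent standard Gaussian vectors.

**(T1)** The Gaussian Poincaré inequality states that $\operatorname{Var}F(g)\le\mathbb E|\nabla F(g)|^2$. For $F$ with values in a finite-dimensional normed space and $q\ge1$, Pisier's inequality [Pis86] states that
$$
\mathbb E\|F(g)-\mathbb EF\|^q\le(\pi/2)^q\,\mathbb E\Big\|\sum_ag'_a\partial_aF(g)\Big\|^q .
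$$
For scalar $F$, this gives $\|F-\mathbb EF\|_q\le C_q\|\nabla F\|_q$.

**(T2)** For symmetric $p\times p$ matrices $A_a$, we have $\mathbb E\|\sum_ag_aA_a\|_{\rm op}\le\sqrt{2\log(2p)}\,\|\sum_aA_a^2\|_{\rm op}^{1/2}$ [Tro15].

**(T3)** On a fixed Wiener chaos, scalar or Hilbert-valued, all $L^q$ norms are equivalent. A scalar element has fourth cumulant $\mathbb EF^4-3(\mathbb EF^2)^2\ge0$. The theorems of Nualart–Peccati and Peccati–Tudor [NP12, Theorems 5.2.7 and 6.2.3] give the following. If each coordinate of a random vector lies in a fixed chaos, the covariance converges to $Q$, and each coordinate's fourth cumulant tends to zero, then the vector converges in law to $\mathcal N(0,Q)$.

**(T4)** The function $M$ is increasing and concave, $M'(0)=1$, and $M(s)=\mathbb E\tanh^2(s+\sqrt s\,\xi)$ [DAM17].

Applying Poincaré's inequality to $\psi_a$ and to $|\psi|^2$ gives
$$
\max_a\lambda_a\to0,\qquad \operatorname{Var}_0|\psi|^2\to0,\qquad \mathbb E_0\langle\psi(x),\psi(x')\rangle^2=\sum_a\lambda_a^2\to0, \tag{A.1}
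$$
where $x'$ is an independent copy of $x$. Hence $\|f_\theta\|_2^2=\sum_a\lambda_a\theta_a^2=\operatorname{tr}T+o_{\mathbb P}(1)$.

For each fixed $q$ and all large $n$, both the original model and its Gaussian equivalent satisfy
$$
\mathbb E\,e^{q\|f_\theta\|_2^2}+\mathbb E\,\mathbb E_0e^{q|f_\theta|}+\mathbb E\,\mathbb E_0\rho_\theta^q\le C_q. \tag{A.2}
$$
The first bound follows from (A.1). The second follows from $|\psi|\le C_0$ in the original model, and from the first bound in the Gaussian model. For the third, use also Jensen's inequality $\log Z_\theta\ge\mathbb E_0\log G_y$. These bounds supply all the uniform integrability used below.

## B Proof for the CLT under Arbitrary Coupling

We prove Proposition 5. By (A.2), Jensen's inequality and truncation of $\Psi$, it suffices to show that the bounded-Lipschitz distance between the law of $(F_j(x))_j$ and $\mathcal N(0,Q)$ tends to zero in probability. Changing the $F_j$ by $\delta$ in $\|\cdot\|_2$ moves both laws by $O(\delta)$.

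A conditional expectation is within mean square $C/L$ of an average of $L$ conditionally independent copies. Each copy has the original marginal law. We may therefore assume that $F_j=f_{A_j\theta^j}$. The map $A_j\psi$ satisfies Assumption 1, so in studying a single $F_j$ we may take $A_j=I$.

Let $\psi^{(k)}$ be the component of $\psi$ in the $k$-th chaos. Since
$$
\sum_kk\,\mathbb E_0|\psi^{(k)}|^2=\mathbb E_0\|\nabla\psi\|_F^2\le C_0,
$$
discarding all orders above $D$ costs at most $C_0/D$ in mean square.

We claim that $\operatorname{Var}_0|\psi^{(k)}|^2\to0$ for each fixed $k$. Given $\delta>0$, Weierstrass' theorem gives a polynomial $\pi$ with $|\pi(e^{-j})-\mathbf 1_{j=k}|\le\delta$ for all integers $j\ge0$. Let $\mathsf P_t$ be the Ornstein–Uhlenbeck semigroup, and put $\tilde\psi=\pi(\mathsf P_1)\psi$. Then $\mathbb E_0|\tilde\psi-\psi^{(k)}|^2\le\delta^2C_0^2$. Since $\nabla\mathsf P_t=e^{-t}\mathsf P_t\nabla$, the inequalities of Poincaré and Jensen give
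$$
\operatorname{Var}_0|\tilde\psi|\le\mathbb E_0\|\nabla\tilde\psi\|_{\rm op}^2\le C_\pi\,\mathbb E_0\|\nabla\psi\|_{\rm op}^2\to0 .
$$
As $\delta$ is arbitrary, $\operatorname{Var}_0|\psi^{(k)}|\to0$. The equivalence of norms in (T3) gives the claim.

Let $F^{(k)}=\langle\theta,\psi^{(k)}\rangle$. Averaging over $\theta$ and using Jensen's inequality,
$$
\mathbb E\Big[\mathbb E_0(F^{(k)})^4-3\big(\mathbb E_0(F^{(k)})^2\big)^2\Big]\le3\operatorname{Var}_0|\psi^{(k)}|^2\to0 .
$$
The bracket is nonnegative, so it tends to zero in probability.

This statement involves only the marginal law of $\theta$. It therefore holds simultaneously for all $F_j^{(k)}$ with $j\le m$ and $k\le D$, under any coupling. Their variances are bounded in probability. By (T3) and compactness of bounded sets of covariance matrices, the vector $(F_j^{(k)})_{j,k}$ is within $o_{\mathbb P}(1)$ of the Gaussian law with the same covariance. Sum over $k$ and let $D\to\infty$. ∎

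## C Proof for Gaussian Equivalence of Bayes Risks

### C.1 Replacing One Sample at a Time

**Lemma 6.** *Let $O_i=(x_i,o_i)$, where $o_i$ is obtained from $y_i$ through a fixed channel with finitely many outputs. Then $\frac1{n+1}H(y_0,\dots,y_n\mid O_0,\dots,O_n)$ differs by $o(1)$ between the two models.*

**Proof.** Given $\theta$, an observation has density $r_\theta(x,o)=|\mathcal Y|^{-1}\sum_yP(o\mid y)\rho_\theta(x,y)$. Let $D$ consist of $n$ observations, some from each model, all generated from the same $\theta$. Write $\langle\cdot\rangle$ for the posterior average given $D$, and let $\eta(v)=v\log v$. One more observation $O$ carries information
$$
I(\theta;O\mid D)=\sum_o\mathbb E\,\mathbb E_0\big[\eta(r_\theta)-\eta(\langle r\rangle)\big].
$$
Replace $\langle r\rangle$ by the average over $L$ posterior samples. Since $|\eta(v)-\eta(w)|\le C|v-w|^{1/2}(1+v+w)$, (A.2) bounds the error by $CL^{-1/4}$ in either model.

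For fixed $L$, Proposition 5 applies to these samples and to their normalizing constants. If $O$ is Gaussian, the same functions are exactly Gaussian with the same matrix $Q$. So $I(\theta;O\mid D)$ changes by $o(1)$ when the type of $O$ changes. This is uniform in the composition of $D$, because the proposition applies to the worst composition for each $n$.

Telescoping shows that $I(\theta;O_0,\dots,O_n)$ differs by $o(n)$ between the models. This holds for every channel, including the one that reveals the label. Finally, the conditional entropy in the statement equals
$$
(n+1)H(y_0\mid O_0,\theta)+I\big(\theta;(x_i,y_i)_{i\le n}\big)-I\big(\theta;(O_i)_{i\le n}\big),
$$
and Proposition 5 also applies to the first term. ∎

### C.2 Proof of Theorem 1

Fix $a\in(0,1)^{\mathcal Y}$. Reveal each label with probability $\varepsilon$. Independently, with probability $\delta$, reveal a bit that equals $1$ with probability $a_{y_i}$. Let $H_n(\varepsilon,\delta)$ be the normalized entropy in Lemma 6. Let $p_{\varepsilon,\delta}$ be the posterior law of $y_0$ given $x_0,O_1,\dots,O_n$.

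Write $\mathsf h$ for the binary entropy. Differentiating in the revealing probability of each sample gives
$$
-\partial_\varepsilon H_n(\varepsilon,0)=\mathbb E\,H(p_{\varepsilon,0})=:L_n(\varepsilon),\qquad
-\partial_\delta H_n=(1-\varepsilon)\,\mathbb E\,J_a(p_{\varepsilon,\delta}),
$$
where $J_a(p)=\mathsf h(\langle a,p\rangle)-\sum_yp_y\mathsf h(a_y)$.

The functions $L_n$ and $L_n^{\rm G}$ are bounded and nonincreasing. Pass to a subsequence along which both converge pointwise. By Lemma 6, the limits have equal integrals over every interval. They are therefore continuous and equal outside a countable set. Fix $\varepsilon\in(0,1)$ outside that set.

The channel $(\varepsilon,\delta)$ can be simulated from $(\varepsilon+\delta,0)$. Hence, in either model,
$$
\mathbb E\,\mathrm{KL}(p_{\varepsilon,\delta}\,\|\,p_{\varepsilon,0})\le L_n(\varepsilon)-L_n(\varepsilon+\delta).
$$
By Pinsker's inequality and uniform continuity of $J_a$, the quotient $\delta^{-1}[H_n(\varepsilon,0)-H_n(\varepsilon,\delta)]$ approximates $(1-\varepsilon)\mathbb EJ_a(p_{\varepsilon,0})$ as $n\to\infty$ and then $\delta\to0$. Lemma 6 now gives
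$$
\mathbb EJ_a(p_{\varepsilon,0})-\mathbb EJ_a(p^{\rm G}_{\varepsilon,0})\to0 .
$$
The means of the two posteriors are the class proportions, which agree asymptotically by Proposition 5.

Consequently, limit laws of the two posteriors along a common subsequence give the same value of $\mathbb E\,\mathsf h(\langle a,p\rangle)$ for every $a$. Take $a=b\mathbf 1+\tau v$ and differentiate $k$ times at $\tau=0$, choosing $b\in(0,1)$ with $\mathsf h^{(k)}(b)\ne0$. All moments $\mathbb E\langle v,p\rangle^k$ agree, so the two laws coincide.

A Bayes risk is the expectation of a continuous function of $p_{\varepsilon,0}$. Thus $R_n(\varepsilon)-R_n^{\rm G}(\varepsilon)\to0$ for almost every $\varepsilon$ along our subsequence, and dominated convergence applies. Every subsequence contains such a further subsequence, which proves the theorem. ∎

## D Proof for the Exact Two-Class Error

Here $\rho_\theta(x,y)=e^{yf_\theta(x)}/Z_\theta$, and Proposition 5 gives $Z_\theta=e^{\ell/2}+o_{\mathbb P}(1)$.

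### D.1 The Scalar Equation

Put $q_\varepsilon(s)=\varepsilon+(1-\varepsilon)M(s)$. For $\alpha>0$, let $s_{\varepsilon,\alpha}$ be the largest solution of $s=S(\alpha q_\varepsilon(s))$. If $S\equiv0$, the only solution is zero and $\Theta=0$.

Otherwise $S(q)/q$ is strictly decreasing. By (T4), the ratio $S(\alpha q_\varepsilon(s))/s$ then decreases strictly to zero. Its limit as $s\downarrow0$ is infinite for $\varepsilon>0$, and equals $\alpha\Theta$ for $\varepsilon=0$. This proves part (iii). It also shows that the solution is unique for $\varepsilon>0$, and that $s_{\varepsilon,\alpha}\to s_0$ as $(\varepsilon,\alpha)\to(0,1)$.

### D.2 The Predictive Law

Fix $\varepsilon>0$. Let $D_m=(O_1,\dots,O_m)$ be the first $m$ observations, and let $\langle\cdot\rangle$ denote the posterior average. Write $\theta^*$ for the true readout, and set
$$
f^*=f_{\theta^*},\qquad h_m=\langle f_\theta\rangle,\qquad s^{(m)}=\|h_m\|_2^2 .
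$$

By the chain rule,
$$
I(O_{m+1};O_{m+2}\mid D_m)=I(\theta^*;O_{m+1}\mid D_m)-I(\theta^*;O_{m+2}\mid D_{m+1}).
$$
By (A.2), these terms have bounded sum over $m$. So do the terms $\mathbb E\|h_{m+1}-h_m\|_2^2$, since $h_m$ is a martingale. Call $m$ *good* if both terms are at most $n^{-1/4}$. All but $O(n^{1/4})$ values of $m$ are good.

**Lemma 7.** *Let $m$ be good, and write $h=h_m$ and $s=s^{(m)}$. Then $\mathbb E_0[f^*h]-s\to0$ in $L^2$, and*
$$
\mathbb E\big\|\langle\rho_\theta\rangle-e^{yh-s/2}\big\|_2^2\to0. \tag{D.1}
$$

**Proof.** Let $V=\langle\rho_\theta\otimes\rho_\theta\rangle-\langle\rho_\theta\rangle\otimes\langle\rho_\theta\rangle$. Two fresh samples are both labeled with probability $\varepsilon^2$, so Pinsker's inequality gives $\mathbb E\|V\|_1\to0$. By (A.2),
$$
\mathbb E\|V\|_2^2\to0. \tag{D.2}
$$
Integrating $V$ against $yf^*\otimes yf^*$ gives the posterior variance of $\mathbb E_0[\rho_\theta\,yf^*]$. By Proposition 5, this last quantity equals $\mathbb E_0[f_\theta f^*]+o(1)$ in $L^2$. So the variance of $\mathbb E_0[f_\theta f^*]$ over $\theta$ vanishes in mean.

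Given $D_m$, the readouts $\theta$ and $\theta^*$ are i.i.d., and $\mathbb E_0[f_\theta f^*]$ has mean $s$. Symmetry and the Efron–Stein inequality give $\mathbb E_0[f_\theta f^*]-s\to0$ in $L^2$. Averaging over $\theta$ proves the first claim.

By Proposition 5, the squared norm in (D.1) equals
$$
\big\langle e^{\mathbb E_0f_\theta f_{\theta'}}\big\rangle-2\big\langle e^{\mathbb E_0f_\theta h}\big\rangle+e^s+o(1)
$$
in $L^1$, where $\theta,\theta'$ are independent posterior samples. All three exponents are $s+o_{\mathbb P}(1)$. ∎

### D.3 The Self-Consistent Equation

**Lemma 8.** *If $m$ is good and $m/n\to\alpha>0$, then $s^{(m)}\to s_{\varepsilon,\alpha}$ in probability.*

**Proof.** In this proof, bars and brackets denote expectations given $D_{m+1}$. Gaussian integration by parts in the posterior gives
$$
\bar\theta_a=\sum_{i\le m+1}\bar y_i\,\psi_a(x_i)-(m+1)\big\langle\mathbb E_0[\rho_\theta\,y\psi_a]\big\rangle. \tag{D.3}
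$$
Fix $q_0\in[\varepsilon,1]$, and set
$$
t_a=(m+1)\lambda_a,\qquad b_a=\frac{t_a}{1+q_0t_a},\qquad F=\sum_ab_a\theta_a^*\psi_a,\qquad \ell_b=\sum_ab_a\lambda_a .
$$
For a bounded sequence $e$, let $s_e=\sum_ae_a\lambda_a\bar\theta_a^2$. Write $s=s^{(m+1)}$ and $q=q_\varepsilon(s)$.

Multiply (D.3) by $b_a\theta_a^*/(m+1)$ and sum over $a$. The sums converge in $L^1$. Proposition 5 gives $\mathbb E_0[\rho_\theta\,yF]=\mathbb E_0[f_\theta F]+o(1)$. Now multiply by $\Xi(s)$, where $\Xi$ is bounded and Lipschitz, and take expectations. Using exchangeability and $\mathbb E[\theta^*\mid D_{m+1}]=\bar\theta$, we obtain
$$
\mathbb E\,\Xi(s)\,(s_{b/t}+s_b)=\mathbb E\,\Xi(s)\,\bar y_{m+1}F(x_{m+1})+o(1). \tag{D.4}
$$
Since $m$ is good, computing $s$ and $s_b$ from $D_m$ instead changes them by $o(1)$ in $L^1$.

Condition on $(\theta^*,D_m)$. By Proposition 5 and Lemma 7, the pair $(yh_m,yF)$ at the fresh sample is asymptotically Gaussian. Its mean is $(s,\ell_b)$, its first coordinate has variance $s$, and the covariance is $s_b$.

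If the fresh label is revealed, then $\bar y_{m+1}=y_{m+1}$. Otherwise (D.1) gives $\bar y_{m+1}=\tanh h_m(x_{m+1})+o_{\mathbb P}(1)$. By Gaussian integration by parts and (T4), the conditional mean of $\bar y_{m+1}F(x_{m+1})$ is asymptotically
$$
\varepsilon\ell_b+(1-\varepsilon)\big[M(s)\ell_b+(1-M(s))s_b\big]=q\ell_b+(1-q)s_b .
$$
Insert this in (D.4). Since $b_a/t_a+q_0b_a=1$,
$$
\mathbb E\,\Xi(s)\big[s-q_0\ell_b+(q-q_0)(s_b-\ell_b)\big]\to0 .
$$
Here $q_0\ell_b\to S(\alpha q_0)$ and $0\le b_a\le1/\varepsilon$. Any limit law $\varpi$ of $s$ is supported in $[0,\ell]$, so it satisfies
$$
\Big|\int\Xi(s)\big(s-S(\alpha q_0)\big)\,d\varpi\Big|\le C_\varepsilon\int|\Xi(s)|\,|q_\varepsilon(s)-q_0|\,d\varpi .
$$
Given $s'$ in the support of $\varpi$, take $q_0=q_\varepsilon(s')$ and let $\Xi\ge0$ concentrate at $s'$. This gives $s'=S(\alpha q_\varepsilon(s'))$, whose solution is unique. ∎

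### D.4 Proof of Theorem 2

**Part (i).** For $m$ as in Lemma 8, (D.1) and Proposition 5 show that the Bayes error given $D_m$ tends to $\Phi(-\sqrt{s_{\varepsilon,\alpha}})$, and that $\operatorname{sign}h_m$ attains this limit. The Bayes error is monotone in $m$, and there are good values within $\sqrt n$ on each side of $n$. This proves (i). The same argument covers any sample size $n(1+o(1))$.

**Part (ii), impossibility.** Given an unsupervised classifier, use $\lceil\sqrt n\rceil$ further observations to choose its sign. About $\varepsilon\sqrt n$ of them are labeled, so this choice costs $o(1)$ in error. Part (i) gives $\liminf R_n^{\rm cl}\ge\Phi(-\sqrt{s_\varepsilon})$, and we let $\varepsilon\to0$.

For a unit vector $v$ computed from the inputs, Cauchy–Schwarz gives
$$
\Big(\frac1n\mathbb E\langle v,\mathbf y\rangle^2\Big)^2\le\frac1n+\mathbb E\big(\mathbb E[y_1y_2\mid x_1,\dots,x_n]\big)^2 .
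$$
The right side can only increase if we replace the other $n-2$ inputs by $m$ partly labeled observations, with $m\in[n,n+\sqrt n]$ good. By (D.1) and (D.2), the conditional expectation then equals $\tanh h_m(x_1)\tanh h_m(x_2)+o_{\mathbb P}(1)$. Its second moment tends to $M(s_\varepsilon)^2$. Again let $\varepsilon\to0$.

**Part (ii), achievability.** We may assume that $s_0>0$. Write $D_m=(X_m,Y_m)$ for the inputs and the revealed labels. Then
$$
I(Y_m;x_{m+1}\mid X_m)=I(\theta^*;x_{m+1}\mid X_m)-I(\theta^*;x_{m+1}\mid D_m).
$$
Each label observation carries at most $\varepsilon\log2$ nats. Summing over $m<n$ therefore gives
$$
\sum_{m<n}I(Y_m;x_{m+1}\mid X_m)\le I(\theta^*;X_n)-I(\theta^*;D_n)+n\varepsilon\log2\le n\varepsilon .
$$
So some good $m\in[(1-\sqrt\varepsilon)n,n]$ has $I(Y_m;x_{m+1}\mid X_m)\le2\sqrt\varepsilon$. Pass to a subsequence with $m/n\to\alpha$, and write $s=s_{\varepsilon,\alpha}$. For small $\varepsilon$ we have $s\in[s_0/2,\ell]$.

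The unsupervised learner draws artificial labels $Y'_m$ from the law of $Y_m$ given $X_m$. It forms the corresponding posterior mean $h'$ and outputs $\operatorname{sign}h'$.

By (D.1), the predictive density of $x_{m+1}$ given $D_m$ is $e^{-s/2}\cosh h_m+o(1)$. By Pinsker's inequality, it lies within $2\varepsilon^{1/4}$, in expected $L^1$ distance, of the predictive density given $X_m$. The same holds for $h'$, since $(X_m,Y'_m)$ has the law of $D_m$. Hence
$$
\mathbb E\|\cosh h_m-\cosh h'\|_1\le C\varepsilon^{1/4}+o(1).
$$

By Proposition 5, $(h_m,h')$ is asymptotically a centered Gaussian pair $(U,U')$ with variances $s$. The quantity $\mathbb E|\cosh U-\cosh U'|$ vanishes only when the correlation is $\pm1$. By compactness, for every $\delta>0$,
$$
\min_\pm\mathbb P(\operatorname{sign}U\ne\pm\operatorname{sign}U')\le\delta+C_\delta\,\mathbb E|\cosh U-\cosh U'| .
$$
So, up to a global sign, $\operatorname{sign}h'$ and $\operatorname{sign}h_m$ differ on a set whose expected Gaussian measure vanishes as $n\to\infty$ and then $\varepsilon\to0$. By Cauchy–Schwarz and (A.2), the same is true under $P_{\theta^*}$. The error of $\operatorname{sign}h_m$ tends to $\Phi(-\sqrt s)$, and $s\to s_0$ as $\varepsilon\to0$. ∎

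## E Proof for the Optimal Spike

Assume without loss of generality that $\beta\le1/2$. Let $w_a=\lambda_ac(n\lambda_a)$, and keep the indices with $w_a>0$. There are $p=O(n)$ of them. Discarding further indices of vanishing total eigenvalue does not affect the proof.

Let $W=\operatorname{diag}(w_a)$ and $\varphi=(\varphi_a)\in\mathbb R^p$, and put $\chi=y\varphi(x)$. By (T1) and Assumption 2, every deterministic matrix $B$ satisfies
$$
\|\varphi^\top B\varphi-\operatorname{tr}B\|_q\le C_q\,n^{1/2-\beta}\|B\|_F. \tag{E.1}
$$
Indeed, $\|\nabla\varphi\|_{\rm op}\le C\sqrt n\,\|\nabla\psi\|_{\rm op}$, and Minkowski's inequality gives $\|\,|B\varphi|\,\|_{2q}\le C_q\|B\|_F$.

### E.1 Mean and Covariance under the Tilt

**Lemma 9.** *Let $\mu$ and $\Gamma$ be the mean and covariance of $\chi$ under $P_\theta$. Then, in probability,*
$$
\big|\mu-(\sqrt{\lambda_a}\,\theta_a)_a\big|\to0,\qquad \|\Gamma-I\|_{\rm op}\to0 .
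$$

**Proof.** Delete from $f_\theta$ the modes with $n\lambda_a>n^\beta$. Delete also a tail of vanishing total eigenvalue, so that finitely many modes remain. Since $\nu(\{\infty\})=0$, these deletions change $\rho_\theta$ by $o_{\mathbb P}(1)$ in $\|\cdot\|_2$. By Assumption 2(b), they change $\mu$ and $\Gamma$ by $o_{\mathbb P}(1)$ in norm. We may thus assume that $\theta$ is finite-dimensional and that $\max_a\lambda_a\le n^{\beta-1}$.

Let $\|B\|_F\le1$. By (T1) and Hölder's inequality,
$$
\big\|\langle\varphi,B\psi\rangle-\mathbb E_0\langle\varphi,B\psi\rangle\big\|_{3/2}
\le C\big\|\|\nabla\varphi\|_{\rm op}\big\|_6\,\|B\psi\|_2+C\big\|\|\nabla\psi\|_{\rm op}\big\|_6\,\|B^\top\varphi\|_2
\le Cn^{-\beta/2}.
$$
Put $\bar\psi=\mathbb E_0[\rho_\theta\,y\psi]$. Bessel's inequality gives $|\mu|\le\|\rho_\theta\|_2$ and $|\bar\psi|\le n^{-\beta/2}\|\rho_\theta\|_2$. Therefore
$$
U_B:=\langle\chi-\mu,B(y\psi-\bar\psi)\rangle-\mathbb E_0\langle\varphi,B\psi\rangle
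\quad\text{satisfies}\quad \|U_B\|_{3/2}\le Cn^{-\beta/2}\|\rho_\theta\|_2^2. \tag{E.2}
$$

The Jacobian of the map $\theta\mapsto\mu-(\sqrt{\lambda_a}\theta_a)_a$, paired with $B$, is $\mathbb E_0[\rho_\theta U_B]$. By (E.2) and (A.2), its mean squared Frobenius norm is $O(n^{-\beta})$. The map is odd in $\theta$, so it has mean zero. Poincaré's inequality in $\theta$ proves the first claim.

The derivative $\partial_a\Gamma$ is a third central moment. Thus, for every unit vector $v$,
$$
v^\top\sum_a(\partial_a\Gamma)^2v=\sup_{\|B\|_F\le1}\big(\mathbb E_0[\rho_\theta\,\langle v,\chi-\mu\rangle\,U_B]\big)^2\le Cn^{-\beta}\|\rho_\theta\|_6^{8}.
$$
By (T1), (T2) and (A.2), $\mathbb E\|\Gamma-\mathbb E\Gamma\|_{\rm op}\le Cn^{-\beta/2}\sqrt{\log n}$.

It remains to compute $\mathbb E\Gamma$. With $h=\langle v,\varphi\rangle$,
$$
v^\top\Gamma v=\frac{\mathbb E_0[h^2\cosh f_\theta]}{\mathbb E_0\cosh f_\theta}-\langle v,\mu\rangle^2 .
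$$
Averaging over $\theta$ gives $\mathbb E\cosh f_\theta(x)=e^{|\psi(x)|^2/2}$ and
$$
\mathbb E[\cosh f_\theta(x)\cosh f_\theta(x')]=e^{(|\psi(x)|^2+|\psi(x')|^2)/2}\cosh\langle\psi(x),\psi(x')\rangle .
$$
By (A.1) and $\|h\|_4\le C$, the numerator and denominator both tend to $e^{\ell/2}$ in $L^2$, uniformly over deterministic $v$. The denominator is at least $1$. The first claim gives $\mathbb E\langle v,\mu\rangle^2\to0$ uniformly. Hence $\|\mathbb E\Gamma-I\|_{\rm op}\to0$. ∎

From now on we condition on $\theta$. By passing to subsequences, we may assume that:

- the conclusions of Lemma 9 hold deterministically;
- $\|\rho_\theta\|_2$ is bounded, since it converges in probability by Proposition 5;
- $\sum_a\lambda_a\theta_a^2\,\delta_{n\lambda_a}\to\nu$, by (A.1).

By Cauchy–Schwarz, (E.1) and the bounds $\|\langle v,\chi\rangle\|_q\le C_q|v|$ then hold under $P_\theta$ as well.

Let $z_i=W^{1/2}\chi_i$ be the columns of a matrix $Z$. Then $Z^\top Z=\operatorname{diag}(\mathbf y)K\operatorname{diag}(\mathbf y)$. It suffices to study $Z^\top Z$, with $\mathbf 1$ in place of $\mathbf y$. Define
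$$
\mathcal Z(g)=\frac1g+\int\frac{c}{1-gtc}\,d\nu,\qquad \mathcal A(g)=\int\frac{gtc}{1-gtc}\,d\nu .
$$
We have $\max_t tc(t)<1$ and $c/(1-tc)=u$. So (4.1) gives
$$
\mathcal Z(1)=\lambda_\star,\qquad \mathcal Z'(1)=-1+\int tu^2d\nu<0,\qquad \mathcal A(1)=1,\qquad \mathcal A'(1)=1+\int t^2u^2d\nu. \tag{E.3}
$$
Fix $g_1>1$ with $g_1\max_ttc(t)<1$ and $\mathcal Z'(g_1)<0$. By convexity, $\mathcal Z$ is strictly decreasing on $(0,g_1]$. In particular, $\mathcal Z(g_1)<\lambda_\star$.

### E.2 No Other Outliers

**Lemma 10.** *For every $\Lambda>\mathcal Z(g_1)$, we have $\lambda_2(K)\le\Lambda$ with probability tending to one.*

**Proof.** Let $e_i=\chi_i-\mu$. On $\mathbf 1^\perp$, centering the columns does not change the action of $Z$. It therefore suffices to prove that $\sum_ie_ie_i^\top\preceq\Lambda W^{-1}$.

Start from $A_0=\Lambda(W^{-1}-ng_1I)\succ0$. We have
$$
\operatorname{tr}A_0^{-1}\to\frac{\mathcal Z(g_1)-1/g_1}{\Lambda}<1-\frac1{g_1\Lambda}.
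$$
So for a small fixed $\delta>0$ and all large $n$,
$$
D:=1-\operatorname{tr}A_0^{-1}-2\delta>0,\qquad \tau:=\frac{1+\delta}{D}\le g_1\Lambda-\delta .
$$
Choose a constant $L\ge1/\delta$ with $\operatorname{tr}A_0^{-2}\le L/n$.

At step $j$, put $R=(A_{j-1}+\tau I)^{-1}$. Stop if $e_j^\top Re_j>\operatorname{tr}R+\delta$. Otherwise set
$$
A_j=A_{j-1}+\tau I-e_je_j^\top+\tau_jI,
$$
where $\tau_j\ge0$ is the least shift for which $\operatorname{tr}A_j^{-2}\le L/n$. Let $\mathcal M_j$ be the martingale whose increments are $e_j^\top R^2e_j/D$ minus their conditional means. Stop also if $\mathcal M_j>\delta$.

We claim that, until the process stops, $A_j\succ0$ and
$$
\operatorname{tr}A_j^{-1}\le\operatorname{tr}A_0^{-1}+\mathcal M_j-\frac Ln\sum_{i\le j}\tau_i. \tag{E.4}
$$
Suppose that this holds at step $j-1$. Then $1-e_j^\top Re_j\ge D$, so subtracting $e_je_j^\top$ preserves positivity. The three operations change the trace of the inverse as follows.

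- The shift by $\tau$ lowers it by at least $\tau\operatorname{tr}R^2$.
- By Sherman–Morrison, the subtraction raises it by at most $e_j^\top R^2e_j/D$. The conditional mean of this bound is $\operatorname{tr}(\Gamma R^2)/D\le\tau\operatorname{tr}R^2$.
- The shift by $\tau_j$ lowers it by at least $\tau_jL/n$.

This proves (E.4).

At every step $\|R\|_F^2\le L/n$. By (E.1) and $|\mu|=O(1)$, every $L^q$ norm of $e_j^\top Re_j-\operatorname{tr}R$ is $O(n^{-\beta})$. Taking $q>1/\beta$, a union bound shows that the first stopping rule is triggered with probability $o(1)$. The martingale increments have variance $O(n^{-2})$, so Doob's inequality gives the same conclusion for the second rule.

If the process never stops, (E.4) gives $\sum_j\tau_j\le n/L\le n\delta$. The total shift is then at most $ng_1\Lambda$. Hence $A_n\succ0$ implies $\sum_ie_ie_i^\top\prec\Lambda W^{-1}$. ∎

### E.3 The Resolvent in the Label Direction

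**Lemma 11.** *Fix $\zeta$ with $\operatorname{Im}\zeta$ large, and let $g$ be the solution of $\mathcal Z(g)=\zeta$ near zero. Then, in probability,*
$$
\frac1n\mathbf 1^\top(\zeta-Z^\top Z)^{-1}\mathbf 1\to\frac{g}{1-\mathcal A(g)} .
$$

**Proof.** Let $G=(\zeta-Z^\top Z)^{-1}$ and $R=(\zeta-ZZ^\top)^{-1}$. A superscript $(1)$ means that the first sample is removed. We have
$$
G_{11}^{-1}=\zeta\big(1-z_1^\top R^{(1)}z_1\big),\qquad Rz_1=\zeta G_{11}R^{(1)}z_1 .
$$
By (E.1), $z_1^\top Bz_1-\operatorname{tr}WB\to0$ in every $L^q$ whenever $B$ is bounded and independent of $z_1$. Removing a sample changes $\operatorname{tr}WR$ by $O(1/n)$, so this trace concentrates by Efron–Stein. Thus $G_{11}-g_n\to0$ in every $L^q$, where $g_n=\mathbb EG_{11}$. Moreover $|g_n|\le1/\operatorname{Im}\zeta$ and $1/g_n=\zeta(1-\mathbb E\operatorname{tr}WR)+o(1)$.

Put $\bar R=\zeta^{-1}(I-ng_nW)^{-1}$. The identity $R-\bar R=R(ZZ^\top-\zeta ng_nW)\bar R$ gives
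$$
\mathbb E\operatorname{tr}W(R-\bar R)=\zeta n\,\mathbb E\big[G_{11}z_1^\top\bar RWR^{(1)}z_1-g_n\operatorname{tr}(W\bar RWR)\big]\to0 .
$$
Hence $\mathcal Z(g_n)\to\zeta$. Since $1/\mathcal Z$ is injective near zero, $g_n\to g$.

Now let $\omega=ZG\mathbf 1$, so that $|\omega|\le C\sqrt n$. The Schur complement formula gives
$$
(G\mathbf 1)_1=G_{11}\big(1+z_1^\top\omega^{(1)}\big),\qquad
\omega-\omega^{(1)}=\zeta(G\mathbf 1)_1R^{(1)}z_1,
$$
$$
\mathbf 1^\top G\mathbf 1-\mathbf 1^\top G^{(1)}\mathbf 1=G_{11}\big(1+z_1^\top\omega^{(1)}\big)^2 .
$$
The variable $z_1^\top\omega^{(1)}$ has bounded moments, and $|z_1|\le C$. So $\mathbb E|\omega-\omega^{(1)}|\le C$, and Efron–Stein gives $\operatorname{Var}(\mathbf 1^\top G\mathbf 1/n)=O(1/n)$.

Let $\bar z=W^{1/2}\mu$. By Lemma 9, $\Sigma:=\mathbb Ez_1z_1^\top=W+\bar z\bar z^\top+o(1/n)$ in operator norm. Exchangeability gives
$$
\frac1n\mathbb E\,\mathbf 1^\top G\mathbf 1=g\big(1+\bar z^\top\mathbb E\omega\big)+o(1),\qquad
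\mathbb E\omega=ng\big(\bar z+\Sigma\,\mathbb E\omega\big)+o(\sqrt n).
$$
The second relation follows by testing $\omega=\sum_iz_i(G\mathbf 1)_i$ against unit vectors. Solving for $\mathbb E\omega$ and applying Sherman–Morrison,
$$
\frac1n\mathbb E\,\mathbf 1^\top G\mathbf 1=\frac{g}{1-ng\,\bar z^\top(I-ngW)^{-1}\bar z}+o(1).
$$
By Lemma 9, the denominator tends to $1-\mathcal A(g)$. ∎

### E.4 Proof of Theorem 3

Lemma 11 identifies the Stieltjes transform of the limiting spectral measure of $K$ in the direction $\mathbf y/\sqrt n$. The inverse $g(\zeta)$ of $\mathcal Z$ continues analytically to a neighborhood of $(\mathcal Z(g_1),\infty)$, and it is real on that interval.

The function $\mathcal A$ is strictly increasing on $(0,g_1)$. By (E.3), the only pole of $g/(1-\mathcal A(g))$ on the interval is therefore at $\lambda_\star$. Stieltjes inversion shows that the limiting measure, restricted to $(\mathcal Z(g_1),\infty)$, is a single atom at $\lambda_\star$ of mass
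$$
-\frac{\mathcal Z'(1)}{\mathcal A'(1)}=\frac{1-\int tu^2\,d\nu}{1+\int t^2u^2\,d\nu}.
$$
Fix $\Lambda\in(\mathcal Z(g_1),\lambda_\star)$. By Lemma 10, with probability tending to one, at most one eigenvalue of $K$ exceeds $\Lambda$. That eigenvalue must carry the atom. It therefore converges to $\lambda_\star$, and its squared overlap with $\mathbf y/\sqrt n$ converges to the displayed mass. ∎
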